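# A SQUARE-ROOT ITERATION BOUND FOR A FULL-STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR WEIGHTED SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study the optimality conditions of linear optimization over a symmetric cone of rank $r$, with the equation $x\circ s=0$ replaced by $x\circ s=w$ for an arbitrary element $w$ of the cone. Assuming that a solution exists and that a bound on its size is known, we show that a full-step infeasible interior-point algorithm finds an $\epsilon$-solution in $O(\sqrt r\log(2rR/\epsilon))$ iterations. Here $R\ge\epsilon$ measures this bound and the initial residuals. The iteration bound does not depend on the condition number of $w$, and no commutativity is assumed. For $w=0$ the steps are full Nesterov–Todd steps.

*Keywords:* infeasible interior-point methods, symmetric cone optimization, weighted complementarity, Euclidean Jordan algebra, self-concordance

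*Classification:* 90C51, 90C33

## 1. INTRODUCTION

The optimality conditions of symmetric cone optimization (SCO) consist of linear equations, the constraints $x,s\in\mathcal K$, and the equation $x\circ s=0$ in a Euclidean Jordan algebra of rank $r$. Primal-dual methods for this system go back to Nesterov and Todd [15]. Roos [18] gave an infeasible interior-point method (IIPM) for linear optimization that takes only full steps, and Gu et al. [8] carried it over to SCO with Nesterov–Todd (NT) steps. Kheirfam and Mahdavi-Amiri [11] used a feasibility step whose scaled components satisfy $d_x+d_s=0$. If some optimal pair with zero gap satisfies $x^*+s^*\preceq\xi e$, their Theorem 3.7 bounds the number of iterations by

$$24.16\,r\log\frac{\max\{r\xi^2,\|r_p^0\|,\|r_d^0\|_F\}}{\epsilon},\tag{1}$$

where $r_p^0$ and $r_d^0$ are the initial residuals. Smaller constants are known for related methods, see [19]. Gu and Roos [7] refuted a conjecture that would have lowered the order in [18]. The order $\sqrt r$ is attained by methods with artificial variables [12, 16], and also by a recent smoothing method [5].

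Potra [17] proposed the more general equation $x\circ s=w$, with a given weight $w\in\mathcal K$, as a model for equilibrium problems. For the nonnegative orthant, polynomial iteration bounds were proved in [17] and, with full steps, by Asadi et al. [2]. For other cones, existence and uniqueness were studied by Monteiro and Pang [13] and by Chi et al. [3], and convergent smoothing methods are available [22]. The weighted centers of Sturm and Zhang [21] and of Chua [4] solve different equations.

Two features of the weighted equation obstruct the usual complexity analysis. It is not invariant under NT scaling, and its solution $s$, as a function of $x$, is in general not a gradient. Cutting-plane methods for monotone operators avoid both difficulties, but their step counts grow with the dimension of the algebra, which is not bounded in terms of $r$. We know of no earlier iteration bound that is polynomial in $r$ and $\log(1/\epsilon)$ uniformly in $w$.

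In this paper we extend the theorem of [11] to every $w\in\mathcal K$ and, at the same time, replace $r$ by $\sqrt r$. If the weighted system has a solution with $x^*+s^*\preceq\xi e$, and $\epsilon$ does not exceed the maximum below, then

$$66\sqrt{r+1}\,\log\frac{2(r+1)\max\{\xi^2,\|r_p^0\|,\|r_d^0\|_F\}}{\epsilon}+2$$

full steps suffice. If $w$ has only $k$ zero eigenvalues, then $\sqrt{r+1}$ may be replaced by $\sqrt{k+1}$, at the price of an additive term independent of $\epsilon$. For $w=0$ our bound improves the order of (1) but only matches the order known from [16]. The new result is that this order holds for all weights.

The main tool is Lemma 3.3. It implies that $x\mapsto-L(x)^{-1}v$ is a self-concordant monotone operator, with an absolute constant, for every $v\succeq e$. This notion, and the Newton analysis based on it, are due to Nesterov and Nemirovskii (Chapter 7 in [14]). Our step extends that of [11] by means of the linearization of Alizadeh et al. [1]. We also use an artificial pair of variables in the manner of Kojima et al. [12].

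Section 2 collects the algebraic tools and presents the problem and the algorithm. Section 3 analyzes the feasibility step and ends with the iteration bounds, including one for monotone weighted complementarity problems. Section 4 contains concluding remarks.

## 2. PRELIMINARIES

### 2.1. Euclidean Jordan algebra

Let $V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|_F$, and we write $x\preceq s$ if $s-x\in\mathcal K$. Put $L(a)x=a\circ x$ and

$$P(a,f)=L(a)L(f)+L(f)L(a)-L(a\circ f),\qquad P(a)=P(a,a).$$

In particular, $P(a,e)=L(a)$ and $P(a)e=a^2$. For $x\in\operatorname{int}\mathcal K$, let $|h|_x=\langle h,P(x)^{-1}h\rangle^{1/2}$.

**Lemma 2.1.** (Chapters II–IV in [6]) The cone $\mathcal K$ is self-dual. For $a,f\in V$, the map $L(a)$ is self-adjoint, $P(a)\mathcal K\subseteq\mathcal K$, and $P(P(a)f)=P(a)P(f)P(a)$. Every element has a spectral decomposition in some Jordan frame $c_1,\dots,c_r$. Each frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ such that $L(\sum_l\lambda_lc_l)$ acts on $V_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$.

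Self-adjointness and the definition of $P$ give

$$2\langle x\circ a,s\circ a\rangle-\langle x\circ s,a^2\rangle=\langle s,P(a)x\rangle=\langle a,P(x,s)a\rangle.\tag{2}$$

**Lemma 2.2.** Let $x\in\operatorname{int}\mathcal K$, $z\in\mathcal K$ and $u,h\in V$.

(i) $L(x)$ is positive definite, $L(x)^{-1}\mathcal K\subseteq\mathcal K$, and $L(x)^{-1}L(x^{-1})=P(x)^{-1}$. The map $P(x,x^{-1})-I$ is positive semidefinite.

(ii) For $j\ge1$, $L(u)^j$ is a convex combination of the maps $P(u^i,u^{j-i})$, $0\le i\le j$, where $u^0=e$.

(iii) $z\preceq\langle z,x^{-1}\rangle x$ and $\pm h\preceq|h|_x\,x$.

Proof. By Lemma 2.1, $P(\sum\alpha_lc_l,\sum\beta_lc_l)$ acts on $V_{ij}$ as $(\alpha_i\beta_j+\alpha_j\beta_i)/2$. Comparing eigenvalues gives

$$L(x)^{-1}=\int_0^\infty P(\exp(-tx/2))\,dt,$$

so $L(x)^{-1}$ maps $\mathcal K$ into itself. The same comparison gives the rest of (i) and, by the binomial theorem, (ii). For (iii), the cone automorphism $P(x^{-1/2})$ reduces the claims to the case $x=e$. There they say that the eigenvalues of $z$ are at most $\operatorname{tr}z$ and that those of $\pm h$ are at most $\|h\|_F$. □

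**Theorem 2.3.** (Macdonald's theorem, Section 2.4 in [9]) Suppose that a polynomial identity in three variables is linear in one of them, and that it holds in every associative algebra with the product $a\circ f=(af+fa)/2$. Then it holds in every Jordan algebra.

**Lemma 2.4.** For $a,f\in V$,

$$4L(a)P(f)L(a)=4P(a\circ f)+2P(P(a)f,f)-P(a)P(f)-P(f)P(a),\tag{3}$$

$$4L(a)L(f)L(a)=2P(a,a\circ f)+P(a^2,f)+L(P(a)f).\tag{4}$$

Proof. In an associative algebra, $P(a,f)x=(axf+fxa)/2$. Both sides of (3) then send $x$ to
$$afaxf+afxaf+faxfa+fxafa,$$
and both sides of (4) send it to
$$\tfrac12(afax+xafa+afxa+faxa+axaf+axfa+a^2xf+fxa^2).$$
Now apply Theorem 2.3. □

### 2.2. Problem background

Let $A:V\to\mathbb R^m$ be linear and surjective, $b\in\mathbb R^m$ and $c\in V$. Given $w\in\mathcal K$, we want to solve

$$Ax=b,\qquad A^Ty+s=c,\qquad x\circ s=w,\qquad x,s\in\mathcal K.\tag{W}$$

For $w=0$, the solutions are the optimal pairs with zero gap of the problem $\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\}$ and its dual. We assume that a number $\xi>0$ is known such that

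$$x^*+s^*\preceq\xi e\quad\text{for some solution }(x^*,y^*,s^*)\text{ of (W)}.\tag{5}$$

The starting point and its residuals are

$$(x^0,y^0,s^0)=(\xi e,\,0,\,\xi e+w/\xi),\qquad r_p^0=b-Ax^0,\qquad r_d^0=c-s^0.$$

For $w=0$, these are the assumption and the starting point of [11].

Dividing $b$, $c$ and the variables by $\xi$, and $w$ by $\xi^2$, we may suppose that $\xi=1$. We keep this normalization until the statement of Theorem 3.10.

As in [8, 11], the feasibility step produces points satisfying

$$b-Ax=\nu r_p^0,\qquad c-A^Ty-s=\nu r_d^0.\tag{6}$$

We treat $\nu$ as a variable and pair it with

$$\kappa=1+\langle r_d^0,x-e\rangle-(r_p^0)^Ty.\tag{7}$$

Let $\bar V=V\times\mathbb R$. This algebra has rank $r+1$, identity $\bar e=(e,1)$ and cone $\bar{\mathcal K}=\mathcal K\times\mathbb R_+$. Write $\bar x=(x,\nu)$, $\bar s=(s,\kappa)$ and $\bar w=(w,0)$. Let $\mathcal A$ be the set of pairs $(\bar x,\bar s)$ that satisfy (6) and (7) for some $y$, which is then unique.

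We call a set of pairs *monotone* if $\langle x-x',s-s'\rangle\ge0$ for any two of its members $(x,s)$ and $(x',s')$.

**Lemma 2.5.** The set $\mathcal A$ is a monotone affine set of dimension $n+1$. It contains $(\bar e,\bar e+\bar w)$ and a pair $(\bar x^*,\bar s^*)=((x^*,0),(s^*,\kappa^*))$ with $\kappa^*\ge1$. Moreover, $w\preceq e/4$.

Proof. The pair $(x,\nu)$ ranges over an affine set of dimension $n+1-m$, and $y$ is free. Since $A^T$ is injective, $\dim\mathcal A=n+1$. The difference of two members satisfies

$$\langle\Delta x,\Delta s\rangle=\Delta\nu\,(r_p^0)^T\Delta y-\Delta\nu\,\langle r_d^0,\Delta x\rangle=-\Delta\nu\,\Delta\kappa,$$

so $\mathcal A$ is monotone. The starting point belongs to $\mathcal A$ with $\nu=\kappa=1$, and the solution in (5) belongs to it with $\nu=0$. For these two members the last identity shows that $\kappa^*-1$ equals

$$\langle x^*-e,s^*-e-w\rangle=\operatorname{tr}(e-x^*-s^*)+\langle2e-x^*,w\rangle,\tag{8}$$

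which is nonnegative. Finally, $4w=(x^*+s^*)^2-(x^*-s^*)^2\preceq e$. □

Given $\bar x\in\operatorname{int}\bar{\mathcal K}$ and $\mu>0$, we center by solving the linear equation $\bar x\circ\bar s=\bar w+\mu\bar e$ for $\bar s$. The feasibility step is then defined by the linear system

$$(\bar x+\Delta\bar x,\ \bar s+\Delta\bar s)\in\mathcal A,\qquad\bar s\circ\Delta\bar x+\bar x\circ\Delta\bar s=0.\tag{9}$$

If $w=0$, then $\bar s=\mu\bar x^{-1}$ and the NT scaling point is $\bar x/\sqrt\mu$. By Lemma 2.2(i), the second condition in (9) becomes $\Delta\bar s=-\mu P(\bar x)^{-1}\Delta\bar x$. This is the NT equation $d_x+d_s=0$ of [11].

The update of $\mu$ depends only on the eigenvalues of $w$, through

$$\rho(\mu)=\operatorname{tr}\Big(\big(\bar e+\tfrac{\bar w}{2\mu}\big)^{-1}\Big)=1+\sum_{i=1}^r\frac{2\mu}{2\mu+\lambda_i(w)}\in[1,r+1].\tag{10}$$

---

**Algorithm 1: A full-step IIPM for (W), normalized so that $\xi=1$**

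**Input:** accuracy parameter $\Lambda>0$.

**begin**

$\quad\bar x:=\bar e$; $\mu:=1$;

$\quad$**loop**

$\qquad$centering: $\bar s:=L(\bar x)^{-1}(\bar w+\mu\bar e)$;

$\qquad$feasibility step: solve (9) and set $(\bar x,\bar s):=(\bar x+\Delta\bar x,\bar s+\Delta\bar s)$;

$\qquad$**if** $\mu\le\exp(-2\Lambda)$ **then return** $(x,y,s)$;

$\qquad\mu$-update: $\theta:=1/\big(33\sqrt{\rho(\mu)}\big)$; $\mu:=(1-\theta)\mu$;

$\quad$**end loop**

**end**

---

## 3. ANALYSIS OF THE FEASIBILITY STEP

Lemmas 3.1–3.5 hold in every Euclidean Jordan algebra and for every weight in its cone. When they are applied to the algorithm, the algebra is $\bar V$ and the weight is $\bar w$. We omit the bars until Section 3.3.

### 3.1. An upper bound for $\Delta x\circ\Delta s$

Fix $x\in\operatorname{int}\mathcal K$ and $\mu>0$, and let $s=L(x)^{-1}(w+\mu e)$. By Lemma 2.2(i),

$$s=L(x)^{-1}w+\mu x^{-1}\succeq\mu x^{-1}.\tag{11}$$

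Define

$$(a|f)=\frac{\langle s,P(a,f)x\rangle}{\mu},\qquad N(a)=(a|a)^{1/2},\qquad q(a)=\frac{\langle x\circ a,s\circ a\rangle}{\mu}.$$

With $v=e+w/\mu$, identity (2) gives

$$2q(a)=N(a)^2+\langle v,a^2\rangle.\tag{12}$$

Replacing $s$ and $w$ by $s/\mu$ and $w/\mu$, we may take $\mu=1$ in the three proofs of this subsection. We first show that $N$ is a submultiplicative Euclidean norm.

**Lemma 3.1.** For $a,f\in V$, we have $\|a\|_F\le N(a)$ and

$$0\le\langle s,P(a)P(f)x\rangle\le\mu N(a)^2N(f)^2,$$

$$N(P(a)f)\le N(a)^2N(f),\qquad N(a\circ f)\le N(a)N(f).$$

Proof. Since $P(a)x\in\mathcal K$, relations (11), (2) and Lemma 2.2(i) give

$$N(a)^2\ge\langle x^{-1},P(a)x\rangle\ge\|a\|_F^2.$$

The first of these inequalities and Lemma 2.2(iii) show that

$$0\preceq P(a)x\preceq N(a)^2x\qquad\text{for all }a\in V.$$

The maps $P(a)$ preserve the order. Therefore

$$0\preceq P(a)P(f)x\preceq N(f)^2P(a)x,\qquad P(a)P(f)P(a)x\preceq N(a)^2N(f)^2P(a)x.$$

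Taking inner products with $s$ and using $P(P(a)f)=P(a)P(f)P(a)$ proves all the claims except the last.

Since $P(a^2)=P(a)^2$, we also have $N(a^2)\le N(a)^2$. If $N(a)=N(f)=1$, then the identity $4a\circ f=(a+f)^2-(a-f)^2$ and the parallelogram law give

$$4N(a\circ f)\le N(a+f)^2+N(a-f)^2=4.$$

The last claim follows by homogeneity. □

**Lemma 3.2.** If $N(u)<1/3$, then $T=I+L(u)$ is positive definite and

$$\langle s\circ a,T^{-1}(x\circ a)\rangle>0\qquad\text{for all }a\ne0.$$

Proof. Fix $a\ne0$ and consider the symmetric bilinear form

$$\beta(f,g)=\langle s\circ a,P(f,g)(x\circ a)\rangle=\langle s,L(a)P(f,g)L(a)x\rangle.$$

By (3),

$$\beta(f,f)=N(a\circ f)^2+\tfrac12\big(P(a)f\,\big|\,f\big)-\tfrac14\langle s,P(a)P(f)x\rangle-\tfrac14\langle s,P(f)P(a)x\rangle.$$

By Lemma 3.1, this number lies between $-N(a)^2N(f)^2$ and $\frac32N(a)^2N(f)^2$. The norm $N$ is Euclidean, and $N(a)^2\le2q(a)$ by (12). Hence

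$$|\beta(f,g)|\le3q(a)N(f)N(g).\tag{13}$$

We need a separate estimate for $g=e$, because $N(e)$ may be large. By (4),

$$4\beta(f,e)=2(a\,|\,a\circ f)+(a^2|f)+\langle v,P(a)f\rangle.$$

Since $\pm f\preceq N(f)e$, we have $\pm P(a)f\preceq N(f)a^2$. Lemma 3.1 and (12) now give

$$|\beta(f,e)|\le\tfrac14\big(3N(a)^2+\langle v,a^2\rangle\big)N(f)\le\tfrac32q(a)N(f).\tag{14}$$

Put $t=N(u)$. Then $N(u^i)\le t^i$ for $i\ge1$. By Lemma 2.2(ii), (13) and (14), the quantity $|\langle s\circ a,L(u)^j(x\circ a)\rangle|$ is at most $\frac32tq(a)$ for $j=1$, and at most $3t^jq(a)$ for $j\ge2$.

The operator norm of $L(u)$ is at most $\|u\|_F\le t$. Thus $T$ is positive definite and $T^{-1}=\sum_{j\ge0}(-L(u))^j$. Consequently,

$$\langle s\circ a,T^{-1}(x\circ a)\rangle\ge q(a)\Big(1-\frac{3t}2-\frac{3t^2}{1-t}\Big).$$

Here $q(a)>0$. The last factor is decreasing in $t$ and vanishes at $t=1/3$, so it is positive. □

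The next proof uses an indefinite quadratic form on $V\times V$. For barrier functions, a related geometric viewpoint was developed by Hildebrand [10].

**Lemma 3.3.** If $s\circ\Delta x+x\circ\Delta s=0$, then $\langle\Delta x,\Delta s\rangle\le0$ and

$$|\langle u,\Delta x\circ\Delta s\rangle|\le-3N(u)\langle\Delta x,\Delta s\rangle\qquad\text{for all }u\in V.$$

Proof. Let $N(u)<1/3$ and $T=I+L(u)$. Since $T$ is positive definite, the quadratic form $Q(h,g)=\langle h,Tg\rangle$ on $V\times V$ has signature $(\dim V,\dim V)$. By Lemma 3.2, it is positive definite on the subspace

$$E=\big\{\big(T^{-1}(x\circ a),\,T^{-1}(s\circ a)\big):a\in V\big\},$$

which has dimension $\dim V$. The pair $(\Delta x,\Delta s)$ is $Q$-orthogonal to $E$, because

$$\langle x\circ a,\Delta s\rangle+\langle\Delta x,s\circ a\rangle=\langle a,x\circ\Delta s+s\circ\Delta x\rangle=0.$$

If $Q(\Delta x,\Delta s)$ were positive, then $Q$ would be positive definite on a subspace of dimension $\dim V+1$, which is impossible. Hence

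$$\langle\Delta x,\Delta s\rangle+\langle u,\Delta x\circ\Delta s\rangle\le0.$$

Taking $u=0$ proves the first claim. For the second, apply the inequality to $\pm u$, let $N(u)$ tend to $1/3$, and use homogeneity. □

### 3.2. Effect of the feasibility step

For $x\in\operatorname{int}\mathcal K$, put $\sigma(x)=L(x)^{-1}(w+\mu e)$. Differentiating $x\circ\sigma(x)=w+\mu e$ twice gives

$$x\circ\sigma'(x)h=-h\circ\sigma(x),\qquad x\circ\sigma''(x)[h,h]=-2h\circ\sigma'(x)h.\tag{15}$$

Define

$$\|h\|_x^2=-\frac{\langle h,\sigma'(x)h\rangle}{\mu}.$$

Both $\sigma$ and $\|\cdot\|_x$ depend on $\mu$. By (15),

$$\|x\circ a\|_x^2=q(a),\tag{16}$$

so $\|\cdot\|_x$ is a Euclidean norm. Part (i) of the next lemma is known for matrices [13, 20].

**Lemma 3.4.** Let $x,x'\in\operatorname{int}\mathcal K$ and $s=\sigma(x)$.

(i) For every $z\in\mathcal K$, $\ \langle x-x',L(x)^{-1}z-L(x')^{-1}z\rangle\le0$.

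(ii) The norm $\|h\|_x$ is nonincreasing in $\mu$. Moreover, $|h|_x\le\|h\|_x$ and $|\sigma'(x)h|_s\le\|h\|_x$.

(iii) $|\langle h,x^{-1}\rangle|\le\sqrt\rho\,\|h\|_x$, where $\rho=\operatorname{tr}\big((e+\frac w{2\mu})^{-1}\big)$.

Proof. Let $D_z$ be the derivative at $x$ of the map $x\mapsto L(x)^{-1}z$, and write $h=x\circ a$. By (2) and Lemma 2.2(i),

$$-2\langle h,D_zh\rangle=\langle L(x)^{-1}z,P(a)x\rangle+\langle z,a^2\rangle\ge0.$$

Integrating along the segment from $x'$ to $x$ proves (i).

Lemma 2.2(i) gives $D_e=-P(x)^{-1}$, so

$$\|h\|_x^2=|h|_x^2-\langle h,D_wh\rangle/\mu.$$

This proves the first two claims of (ii). For the third, note that $s\in\operatorname{int}\mathcal K$ and $\sigma(s)=x$. If $g=\sigma'(x)h$, then $h=\sigma'(s)g$ by (15). Hence $|g|_s\le\|g\|_s=\|h\|_x$.

For (iii), put $p=e+w/(2\mu)$. By (12), (16) and $N(a)\ge\|a\|_F$, we have $\|h\|_x^2\ge\langle a,L(p)a\rangle$. The Cauchy–Schwarz inequality for $L(p)$ gives

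$$\langle h,x^{-1}\rangle^2=\langle a,e\rangle^2=\langle a,L(p)p^{-1}\rangle^2\le\langle a,L(p)a\rangle\operatorname{tr}(p^{-1})\le\rho\|h\|_x^2.\qquad\square$$

From now on, $\gamma=3\sqrt2$.

**Lemma 3.5.** For all $x\in\operatorname{int}\mathcal K$ and $g,h,h'\in V$,

$$|\langle g,\sigma''(x)[h,h']\rangle|\le2\gamma\mu\,\|g\|_x\|h\|_x\|h'\|_x.\tag{17}$$

Further, let $\ell=\|d\|_x$, $t\ge0$ and $x_t=x+td\in\operatorname{int}\mathcal K$. Then

$$\|d\|_{x_t}\ge\frac{\ell}{1+t\gamma\ell}.\tag{18}$$

If also $t\gamma\ell<1$, then

$$(1-t\gamma\ell)\|h\|_x\le\|h\|_{x_t}\le\frac{\|h\|_x}{1-t\gamma\ell}.\tag{19}$$

Proof. Write $g=x\circ u$. By (12) and (16), $N(u)\le\sqrt2\,\|g\|_x$. By (15) and Lemma 3.3,

$$|\langle g,\sigma''(x)[h,h]\rangle|=2|\langle u,h\circ\sigma'(x)h\rangle|\le6N(u)\mu\|h\|_x^2\le2\gamma\mu\|g\|_x\|h\|_x^2.$$

For fixed $g$, the expression $\langle g,\sigma''(x)[h,h']\rangle$ is a symmetric bilinear form in $h$ and $h'$, so (17) follows.

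We may assume that $d\neq0$ and $h\ne0$. Inequality (17) gives

$$\Big|\frac{d}{dt}\log\|h\|_{x_t}\Big|\le\gamma\|d\|_{x_t}.$$

For $h=d$, this says that $1/\|d\|_{x_t}$ is $\gamma$-Lipschitz in $t$. We obtain (18), and also $\|d\|_{x_t}\le\ell/(1-t\gamma\ell)$ when $t\gamma\ell<1$. Inserting the latter bound and integrating gives (19). □

We measure the proximity of a pair $(x,s)$ with $x\in\operatorname{int}\mathcal K$ by

$$\delta(x,s;\mu)=\max_{h\ne0}\frac{\langle h,s-\sigma(x)\rangle}{\mu\|h\|_x}.$$

The second condition in (9) is equivalent to $\Delta s=\sigma'(x)\Delta x$. We denote the result of the step by $x^f=x+\Delta x$ and $s^f=\sigma(x)+\Delta s$.

**Lemma 3.6.** Let $x\in\operatorname{int}\mathcal K$. Then (9) has a unique solution. If $(x,\tilde s)\in\mathcal A$ and $\delta=\delta(x,\tilde s;\mu)<1/\gamma$, then $\|\Delta x\|_x\le\delta$, both $x^f$ and $s^f$ lie in $\operatorname{int}\mathcal K$, and

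$$\gamma\,\delta(x^f,s^f;\mu)\le\Big(\frac{\gamma\delta}{1-\gamma\delta}\Big)^2.$$

Proof. The direction space of $\mathcal A$ and the graph of $\sigma'(x)$ have complementary dimensions. The form $\langle h,g\rangle$ is nonnegative on the former and negative definite on the latter. They therefore meet only in zero, and (9) is uniquely solvable.

Put $\ell=\|\Delta x\|_x$. Monotonicity of $\mathcal A$ gives

$$0\le\langle\Delta x,s^f-\tilde s\rangle=\langle\Delta x,\sigma(x)-\tilde s\rangle-\mu\ell^2\le\mu\delta\ell-\mu\ell^2.$$

Thus $\ell\le\delta<1$. By Lemmas 3.4(ii) and 2.2(iii),

$$x^f\succeq(1-\ell)x,\qquad s^f\succeq(1-\ell)\sigma(x),\tag{20}$$

so both points are interior. Finally, Taylor's formula, (17) and (19) give, for every $h$,

$$\begin{aligned}
|\langle h,\sigma(x^f)-s^f\rangle|&\le2\gamma\mu\ell^2\|h\|_x\int_0^1\frac{1-t}{(1-t\gamma\ell)^3}\,dt\\
&=\frac{\gamma\mu\ell^2\|h\|_x}{1-\gamma\ell}\le\frac{\gamma\mu\ell^2\|h\|_{x^f}}{(1-\gamma\ell)^2}.
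\end{aligned}$$

Since $\ell\le\delta$, this proves the last claim. □

**Lemma 3.7.** Every iteration of Algorithm 1 is well defined and satisfies

$$x^f,s^f\in\operatorname{int}\mathcal K,\qquad\|\Delta x\|_x\le\frac1{4\gamma},\qquad\delta(x^f,s^f;\mu)\le\frac1{9\gamma}.$$

Proof. By Lemma 3.6, it suffices to show that at the start of each iteration $x$ is interior and some $(x,\tilde s)\in\mathcal A$ satisfies $\gamma\delta(x,\tilde s;\mu)\le1/4$. Initially, $\tilde s=e+w$ gives $\delta=0$.

Suppose that the claim holds for the current iteration, and let $\mu^+=(1-\theta)\mu$. The update subtracts $\theta\mu(x^f)^{-1}$ from $\sigma(x^f)$. By Lemma 3.4(ii), (iii) and $\theta\le1/33$,

$$\gamma\delta(x^f,s^f;\mu^+)\le\frac{\gamma\delta(x^f,s^f;\mu)+\gamma\theta\sqrt{\rho(\mu)}}{1-\theta}\le\frac{33}{32}\Big(\frac19+\frac{3\sqrt2}{33}\Big)<\frac14.$$

So the claim holds for the next iteration with $\tilde s=s^f$. □

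### 3.3. Upper bounds for the residuals

We now restore the bars, so that $x$ and $s$ again denote components in $V$.

**Lemma 3.8.** After each feasibility step, $0<\nu\le(2r+3)\mu$.

Proof. We first show that

$$\langle x^*-z,\,L(z)^{-1}w-s^*\rangle\ge0\qquad\text{for all }z\in\operatorname{int}\mathcal K.\tag{21}$$

For $t>0$, the element

$$w_t=(x^*+te)\circ(s^*+te)=w+t(x^*+s^*)+t^2e$$

belongs to $\mathcal K$. Apply Lemma 3.4(i) to this element and to the points $z$ and $x^*+te$. Letting $t\to0$ gives (21).

Let $(\bar x,\bar s)\in\mathcal A$ be the pair after the step, with proximity $\delta\le1/(9\gamma)$. Put

$$d=\bar x^*-\bar x,\qquad\ell=\|d\|_{\bar x},\qquad\bar z=\tfrac12(\bar x+\bar x^*)\in\operatorname{int}\bar{\mathcal K}.$$

By monotonicity of $\mathcal A$,

$$\begin{aligned}
0\ge\langle d,\bar s-\bar s^*\rangle={}&\langle d,\bar s-\sigma(\bar x)\rangle+\langle d,\sigma(\bar x)-\sigma(\bar z)\rangle\\
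&+\mu\langle d,\bar z^{-1}\rangle+\langle d,L(\bar z)^{-1}\bar w-\bar s^*\rangle.
\end{aligned}$$

The first term is at least $-\mu\delta\ell$. By (18), the second is

$$\mu\int_0^{1/2}\|d\|_{\bar x+td}^2\,dt\ge\frac{\mu\ell^2}{2+\gamma\ell}.$$

The sum of these two terms is at least $-\mu$. This is clear for $\ell\le1$. For $\ell\ge1$ it follows from $\ell/(2+\gamma\ell)\ge1/(2+\gamma)\ge\delta$.

Since $d=2(\bar x^*-\bar z)$, the third term is at least $-2(r+1)\mu$. In the fourth term, the component in $V$ contributes a nonnegative amount by (21), and the scalar component contributes $\nu\kappa^*\ge\nu$. Adding the estimates gives $\nu\le(2r+3)\mu$. Positivity of $\nu$ is part of Lemma 3.7. □

**Lemma 3.9.** After each feasibility step,

$$0\le\langle x^f,s^f\rangle-\operatorname{tr}w\le r\mu,\qquad\|x^f\circ s^f-w\|_F\le(r+1)\sqrt\mu.$$

Proof. Let $(\bar x,\bar s)$ be the centered pair before the step, and put $\ell=\|\Delta\bar x\|_{\bar x}$. Then $\ell^2\le1/288$ by Lemma 3.7. By (9),

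$$\bar x^f\circ\bar s^f=\bar w+\mu\bar e+\Delta\bar x\circ\Delta\bar s.\tag{22}$$

The numbers $\langle\Delta x,\Delta s\rangle$ and $\Delta\nu\,\Delta\kappa$ are nonpositive, by Lemma 3.3 applied in $V$ and in $\mathbb R$. Their sum is $-\mu\ell^2$. Taking the trace of the component of (22) in $V$ proves the first claim.

Next, monotonicity of $\mathcal A$, applied to $(\bar x^f,\bar s^f)$ and $(\bar e,\bar e+\bar w)$, gives

$$\operatorname{tr}(\bar x^f+\bar s^f)\le\langle\bar x^f,\bar s^f\rangle+\langle\bar e,\bar e+\bar w\rangle\le2\operatorname{tr}w+2(r+1)\le\tfrac52(r+1).$$

Here we used $\mu\le1$ and $w\preceq e/4$. By (20), $\operatorname{tr}(x+s)\le3(r+1)$. Hence, for $u\in V$,

$$\mu N(u)^2=\langle s,P(u)x\rangle\le\lambda_{\max}(x)\lambda_{\max}(s)\|u\|_F^2\le\tfrac94(r+1)^2\|u\|_F^2.$$

Lemma 3.3 now yields

$$\|\Delta x\circ\Delta s\|_F\le\tfrac92(r+1)\sqrt\mu\,\ell^2\le\tfrac1{64}(r+1)\sqrt\mu.$$

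Since $\|\mu e\|_F=\sqrt r\,\mu\le\frac12(r+1)\sqrt\mu$, the second claim follows from (22). □

### 3.4. Complexity

It remains to count the updates of $\mu$. By (10), $\rho(t)/t$ is decreasing in $t$. Each update therefore satisfies

$$\int_{(1-\theta)\mu}^{\mu}\sqrt{\rho(t)}\,\frac{dt}t\ge\sqrt{\rho(\mu)}\int_{1-\theta}^1\frac{d\tau}{\sqrt\tau}\ge\theta\sqrt{\rho(\mu)}=\frac1{33}.$$

All updates except the last end above $\exp(-2\Lambda)$, and there is one more feasibility step than there are updates. So the number of iterations is at most

$$2+33\int_{\exp(-2\Lambda)}^1\sqrt{\rho(t)}\,\frac{dt}t.\tag{23}$$

We state the result in terms of the original data. The algorithm is run on the normalized data, and its output is multiplied by $\xi$.

**Theorem 3.10.** Let $A$ be surjective and $w\in\mathcal K$, and suppose that (W) has a solution with $x^*+s^*\preceq\xi e$. Put

$$R=\max\{\xi^2,\|r_p^0\|,\|r_d^0\|_F\},\qquad\Lambda=\log\frac{2(r+1)R}{\epsilon},$$

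where $0<\epsilon\le R$. Then Algorithm 1 returns $x,s\in\operatorname{int}\mathcal K$ and $y\in\mathbb R^m$ with

$$\max\big\{\|b-Ax\|,\ \|c-A^Ty-s\|_F,\ \|x\circ s-w\|_F,\ |\langle x,s\rangle-\operatorname{tr}w|\big\}\le\epsilon$$

after at most

$$66\sqrt{r+1}\,\Lambda+2\tag{24}$$

iterations. If $w\ne0$ has exactly $k$ zero eigenvalues and its smallest positive eigenvalue is $\lambda_+$, then the number of iterations is also at most

$$66\sqrt{k+1}\,\Lambda+33\sqrt r\,\Big(2+\log\frac{2\xi^2}{\lambda_+}\Big)+2.\tag{25}$$

Proof. At termination,

$$\sqrt\mu\le\frac{\epsilon}{2(r+1)R}\le\frac14.$$

By (6) and Lemma 3.8, both linear residuals have norm at most $(2r+3)\mu R\le\epsilon$. By Lemma 3.9, the other two errors are at most $\xi^2(r+1)\sqrt\mu\le\epsilon$.

The bound (24) follows from (23) and $\rho\le r+1$. For (25), put $\eta=\lambda_+/\xi^2$, which is at most $1/4$ by Lemma 2.5. By (10),

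$$\sqrt{\rho(t)}\le\sqrt{k+1}+\sqrt r\,\min\big\{1,\sqrt{2t/\eta}\big\}.$$

Since

$$\int_0^1\min\big\{1,\sqrt{2t/\eta}\big\}\,\frac{dt}t=2+\log\frac2\eta,$$

substitution in (23) gives (25). □

The linear constraints entered Lemmas 3.6–3.9 only through Lemma 2.5. This allows us to treat monotone weighted complementarity problems as well.

**Theorem 3.11.** Let $\mathcal F\subset V\times V$ be a monotone affine set of dimension $n$, and let $w\in\mathcal K$. Suppose that some $(x^*,s^*)\in\mathcal F\cap(\mathcal K\times\mathcal K)$ satisfies $x^*\circ s^*=w$ and $x^*+s^*\preceq\frac12\xi e$. Put

$$R=\max\big\{\xi^2,\ \operatorname{dist}\big((\xi e,\xi e+w/\xi),\mathcal F\big)\big\},$$

and take $\epsilon$ and $\Lambda$ as in Theorem 3.10. Then Algorithm 1, with the set $\mathcal A$ defined below, finds $x,s\in\operatorname{int}\mathcal K$ with

$$\operatorname{dist}((x,s),\mathcal F)\le\epsilon,\qquad\|x\circ s-w\|_F\le\epsilon,$$

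within the bound (24) and, if $w\ne0$, within the bound (25).

Proof. Normalize so that $\xi=1$. Let $(\hat x,\hat s)$ be the point of least norm in $\mathcal F$, and put

$$\mathcal M=\mathcal F-(\hat x,\hat s),\qquad(p,p')=(\hat x-e,\ \hat s-e-w).$$

Let $\mathcal A$ consist of the pairs $((x,\nu),(s,\kappa))$ given by

$$(x,s)=(e,e+w)+(1-\nu)(p,p')+(h,h'),$$

$$\kappa=1+(1-\nu)\langle p,p'\rangle+\langle p,h'\rangle+\langle p',h\rangle,$$

with $\nu\in\mathbb R$ and $(h,h')\in\mathcal M$. This affine set has dimension $n+1$ and contains $(\bar e,\bar e+\bar w)$. It is monotone, because differences of its members satisfy

$$\langle\Delta x,\Delta s\rangle+\Delta\nu\,\Delta\kappa=\langle\Delta h,\Delta h'\rangle\ge0.$$

The solution $(x^*,s^*)$ corresponds to $\nu=0$, with $(h,h')$ equal to its orthogonal projection onto $\mathcal M$. For this pair,

$$\langle h,h'\rangle\le\tfrac12\big(\|x^*\|_F^2+\|s^*\|_F^2\big)\le\tfrac12\|x^*+s^*\|_F^2\le\frac r8.$$

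Comparing the solution with the starting point and using (8), we obtain

$$\kappa^*-1=\langle x^*-e,s^*-e-w\rangle-\langle h,h'\rangle\ge\frac r2-\frac r8>0.$$

Also $w\preceq e/4$ as before. Thus all the conclusions of Lemma 2.5 hold, and so do Lemmas 3.6–3.9. Finally, members of $\mathcal A$ satisfy

$$\operatorname{dist}((x,s),\mathcal F)=|\nu|\operatorname{dist}((e,e+w),\mathcal F).$$

The proof of Theorem 3.10 now applies with this identity in place of (6). □

## 4. CONCLUSIONS

Given a bound on one solution, the system (W) can be solved from an infeasible start in $O(\sqrt r\,\Lambda)$ full steps, for every symmetric cone and every weight in it. The case $w=0$ is the setting of Theorem 3.7 in [11]. There the order $r$ drops to the known order $\sqrt r$, and we do not go below it. For $w\ne0$, the coefficient of $\log(1/\epsilon)$ in (25) depends only on the number of zero eigenvalues of $w$. Both bounds rest on Lemma 3.3, whose constant is independent of the cone and of the weight. We have not tried to optimize the numerical constants.
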